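# Correcting Errors in Simulated Annealing on the Hypercube: A Threshold at Half the Diameter for Memoryless Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Durand and White bounded the effect of errors of size $\epsilon T$ in the change in energy on the equilibrium of simulated annealing by a factor $e^{2d\epsilon}$, where $d$ is the diameter of the state space. Their proof needs detailed balance, which errors can destroy. We ask how far an algorithm must look in order to recover such a bound. We work at fixed temperature on the hypercube, where $d=N$, with memoryless rules that flip one coordinate at a time and may read every erroneous energy change within distance $r$ of the current state.

Suppose that $a=N/2-r\ge 18\sqrt{N\ln N}$, $N\le K\le 2^{a/6}$ and $\epsilon=10^{-5}/K$. Then every rule has an instance on which it either fails to mix in $2^N$ steps or is wrong by a factor greater than $e^{K\epsilon}$, although exact Metropolis sampling mixes there in $K^2N^{O(1)}$ steps. Conversely, if $\epsilon\le1/N$ and the energy has polynomial range and relaxation time, a rule of radius $N/2+O(\sqrt{N\ln N})$ mixes in polynomial time and achieves the factor $e^{(1+o(1))N\epsilon}$, with $O(1)$ expected evaluations per step. At radius $N$ it achieves the optimal factor $e^{N\epsilon}$ for every energy.

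**Keywords:** Simulated annealing; Metropolis algorithm; detailed balance; local algorithms; lower bounds.

---

Simulated annealing (SA) can often be made faster by computing the change in energy inexactly. Durand and White [9] studied the price of doing so. According to their main theorem, errors of size $\epsilon T$ change each equilibrium probability by a factor of at most $e^{2d\epsilon}$. This bound is attractive because the diameter $d$ depends only on the move set and is usually small. For graph partitioning on $N$ vertices, their running example, there are $2^N$ states and $d=N$.

Their proof takes the perturbed chain to satisfy detailed balance. Without that property, errors can accumulate along paths far longer than $d$. An algorithm need not accept the errors as given, however. True energy changes sum to zero around every cycle, so it can evaluate additional moves, detect inconsistencies and try to compensate for them. Can the diameter bound be recovered in this way?

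We answer this question on the hypercube, for rules that make single flips and keep no memory other than the current state. If a rule sees only to distance $N/2-a$, with $a\ge18\sqrt{N\ln N}$, then on some instance it is exponentially slow or it amplifies suitably small errors by a factor $2^{a/6}$. Any prescribed polynomial amplification can be forced with an energy of polynomial range and relaxation time. This holds however much the rule computes, and whether or not it is reversible. Slightly beyond distance $N/2$ the situation changes. On such energies, for $\epsilon\le1/N$, testing a constant expected number of distant four-cycles per step reduces the amplification to $(1+o(1))N$.

Section 1 fixes notation. Section 2 introduces correcting rules and reviews earlier work. Section 3 proves the lower bound, gives the matching rule and discusses the limitations of both.

## 1 Simulated Annealing on the Hypercube

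The state space is $S=\{-1,1\}^N$. A move flips one coordinate, $\operatorname{dist}$ denotes Hamming distance, and $B_r(x)$ is the ball of radius $r$ about $x$. The temperature is fixed and energy is measured in units of $T$, so the Boltzmann distribution is $\pi(x)\propto e^{-E(x)}$. The Metropolis algorithm [14] proposes each neighbor $y$ of $x$ with probability $1/(2N)$, and otherwise idles. It accepts with probability $\min(1,e^{E(x)-E(y)})$.

The *relaxation time* of an irreducible reversible chain $P$ with stationary distribution $\pi$ is the least $t_{\rm rel}$ such that, for all $f$,
$$\operatorname{Var}_\pi f\le t_{\rm rel}\sum_{\{x,y\}}\pi(x)P(x,y)\,(f(x)-f(y))^2. \tag{1}$$
If the chain idles with probability at least $1/2$ in every state, then [11, Chapter 12]
$$\left|P^t(x,y)/\pi(y)-1\right|\le e^{-t/t_{\rm rel}}/\min\pi . \tag{2}$$
We write $t_{\rm rel}(E)$ for the relaxation time of the error-free Metropolis chain, and set
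$$\tau(E)=t_{\rm rel}(E)\,(N+\max E-\min E).$$

A chain *mixes in $t$ steps* if it has a stationary distribution that is within total variation distance $1/4$ of its distribution after $t$ steps, from every starting state. By (2), the Metropolis chain mixes in $O(\tau(E))$ steps.

## 2 Simulated Annealing with Error Correction

A *report* is a real function $\omega$ on ordered pairs of adjacent states. It is an *$\epsilon$-report for $E$* if
$$|\omega(x,y)-(E(y)-E(x))|\le\epsilon$$
for all such pairs. Thus $\epsilon$ is the quantity $\delta_m/T$ of [9].

A *rule of radius $r$* is a Borel map from reports $\omega$ to transition matrices $P_\omega$ on $S$ with two properties. First, $P_\omega(x,y)=0$ when $\operatorname{dist}(x,y)>1$. Second, the row $P_\omega(x,\cdot)$ depends only on the values of $\omega$ on pairs in $B_r(x)$. The rule may depend on $N$ and $\epsilon$, and it may treat different states differently. It need not resemble the Metropolis algorithm or be exact on exact reports.

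Let $\pi'$ be a stationary distribution of $P_\omega$, and put $\lambda=\ln(\pi'/\pi)$. We call $\max_x|\lambda(x)|$ the *distortion* and $\sum_x\pi(x)|\lambda(x)|$ the *mean distortion*. On the hypercube, the bound of [9] says that the distortion is at most $2N\epsilon$.

Much earlier work concerns uncorrected chains. O'Cinneide [16] bounds the effect of relative errors in transition probabilities with the number of states in place of the diameter. Candogan, Ozdaglar and Parrilo [4] obtain a bound of the same kind for near-potential games. Maes and Netočný [13] bound ratios of stationary probabilities by sums along self-avoiding paths, and show that any one path can be made to dominate. The same mechanism operates here. Take an induced path with $L$ edges and energy zero, surround it by high walls, and report $-\epsilon$ for forward moves and $+\epsilon$ for backward moves. As the walls rise, the ratio of the Metropolis probabilities of the two ends tends to $e^{L\epsilon}$, and $L$ can be exponential in $N$. Better bounds are known under contraction or weak dependence [17, 12], including for asynchronous updates [8, 7]. These results do not say what a correcting rule could achieve.

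Other work removes errors of a known statistical form. Ceperley and Dewing [5] restore detailed balance under centered Gaussian noise. Cornish *et al.* [6] and Zhang, Cooper and De Sa [19] do so when the energy is a sum whose terms are subsampled. The latter authors also prove that inexact stateless rules can be arbitrarily biased, and bound from below the number of terms that an exact rule must read. In these settings, enough evaluations of one move reveal its true change in energy. A systematic error cannot be removed in this way.

The closest lower bounds on local repair that we know are those of Awasthi *et al.* [2] for filters that make a function on the hypercube Lipschitz or monotone. A filter must output an object with the desired property. Our rules need only have nearly the right equilibrium, and may reach it without producing any consistent energy.

## 3 Limits of Error Correction

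The lower bound uses long, narrow valleys that wind many times around a closed route. An accurate rule must cancel the error around each route almost exactly, since any remainder is multiplied by the number of laps. We arrange that the rule cannot tell which route it is on, and that each connecting stretch has an error parameter that cannot be seen from that stretch. An integration by parts shows that the required cancellations are then impossible.

In Sections 3.1–3.4, $N$ exceeds an absolute constant, $r\ge1$ is an integer, and
$$a=N/2-r\ge18\sqrt{N\ln N},\qquad N\le K\le2^{a/6},\qquad 2^{-N}\le\epsilon\le10^{-5}/K. \tag{3}$$
We put
$$\alpha=a/5,\qquad n=N-2\lfloor\alpha\rfloor,\qquad m=\lceil4N^2/\alpha^2\rceil,$$
$$D=200K\epsilon,\qquad R=24mD,\qquad s=\epsilon\alpha/8,\qquad M=\lceil18m^2D/s\rceil .$$
Then $\alpha^2\ge12N\ln N$, $\alpha\le N/10$, $n\ge0.8N$, $4m+4\le N$, $D\le1/500$ and $R\le N$. Also $M=\Theta(m^2K/\alpha)$, and
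$$n/2-3\alpha-2>r,\qquad MN=O\big((N/a)^5K\big),\qquad 6M\le2^{\lfloor\alpha\rfloor}. \tag{4}$$

### 3.1 Long Valleys That Agree Locally

The first $n$ coordinates of a state are its *position*, and the remaining ones are its *counter*. For an interval $I\subseteq\{1,\dots,n\}$, possibly empty, write $\langle v,p\rangle_I=\sum_{t\in I}v_tp_t$.

**Lemma 1** *There are positions $p_{ik}$, for $0\le i\le m$ and $1\le k\le4$, called the hubs of group $i$, with the following properties.*

*(i) Any two hubs $p,p'$ with different labels satisfy $\langle p,p'\rangle_I\le\alpha$ for every $I$.*

*(ii) The scores $\sigma_i(v)=\max_{k,I}\langle v,p_{ik}\rangle_I\ge0$ satisfy $\sum_{i=1}^m\sigma_i(v)\le m\alpha$ for every position $v$.*

**Proof:** Choose the hubs independently and uniformly. A sum of at most $\ell$ independent random signs exceeds $t$ with probability at most $e^{-t^2/(2\ell)}$. There are at most $N$ hubs and $N^2$ intervals, so (i) fails with probability at most $N^4e^{-\alpha^2/(2N)}\le N^{-2}$.

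For (ii), take a union bound over $v$ and over the choice of a hub and an interval in each group. Since $m\alpha^2/(4N)$ is at least $N$ and at least $3m\ln N$, the failure probability is at most
$$2^N(4N^2)^me^{-m\alpha^2/(2N)}\le(2/e)^N(4/N)^m .$$
The two probabilities sum to less than one. □

The *segment* from a hub $p$ to a hub $p'$ is the path through the positions $(p'_1,\dots,p'_t,p_{t+1},\dots,p_n)$, $0\le t\le n$, with repetitions removed. It has at most $n$ edges and at least $(n-\alpha)/2\ge0.35N$.

For distinct $i,j\in\{1,\dots,m\}$, the *route* $\Gamma_{ij}$ is the closed walk of twelve segments through
$$p_{01},\dots,p_{04},\ p_{i1},\dots,p_{i4},\ p_{j1},\dots,p_{j4},\ p_{01}.$$
*Gate $k$* is the segment from $p_{k2}$ to $p_{k3}$. The *leg* $k\to l$ consists of the five segments through $p_{k2},p_{k3},p_{k4},p_{l1},p_{l2},p_{l3}$. Thus $\Gamma_{ij}$ has legs $0\to i$, $i\to j$ and $j\to0$, which overlap in the gates. A state lies *over* a leg if its position is on that leg.

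For the counter we need a long induced path, or snake [10]. From an induced path with $\ell$ edges one obtains an induced path with $2\ell+2$ edges in two more dimensions: traverse it, flip the two new coordinates, and traverse it backward. By (4), the counter cube therefore contains an induced path with $6M$ edges. We name its vertices $0,1,\dots,6M$.

Let a route $\Gamma$ have positions $v_0=p_{01},v_1,\dots,v_{\ell-1}$. Its *valley* is the walk that starts at $o=(v_0,0)$ and makes $2M$ laps, of which the $u$th is
$$\begin{aligned}&(v_0,3u-3),\ (v_0,3u-2),\ (v_1,3u-2),\ (v_1,3u-1),\ (v_2,3u-1),\\&(v_2,3u),\ (v_3,3u),\ \dots,\ (v_{\ell-1},3u),\ (v_0,3u).\end{aligned} \tag{5}$$
All other states are *wall states*. Define $F_\Gamma=0$ on the valley and $F_\Gamma(x)=N^2\operatorname{dist}(x,o)$ on the walls. Sloping the walls toward the start of a path, so that they reveal nothing about its course, is a device from lower bounds for local search that goes back to Aldous [1].

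**Lemma 2** *The valley is an induced path with at most $25MN$ states. If $x$ lies over a leg, the restriction of $F_\Gamma$ to $B_r(x)$ is the same for all routes $\Gamma$ having that leg.*

**Proof:** A position on a segment copies one hub on an initial interval and another hub on the remaining coordinates. If two such positions copy different hubs in every coordinate, Lemma 1(i) bounds their inner product by $3\alpha$. Their distance is then at least $(n-3\alpha)/2>r\ge1$. This applies to positions on segments with no common hub.

It also applies to the position with parameter $t$ on a segment from $p$ to $p'$ and the position with parameter $t'>t$ on the next segment. If instead $t'\le t$, the two positions differ from $p'$ in disjoint sets of coordinates, so their distance equals the number of steps between them along the route. The same is true of two positions on one segment. Hence each route is an induced cycle.

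Two valley states can therefore be adjacent only if they have the same position and consecutive counter values, or the same counter value and consecutive positions. Modulo 3, the counter values over $v_0,v_1,v_2$ lie in $\{0,1\},\{1,2\},\{2,0\}$ respectively, and over every other position they are $0$. Comparing these sets shows that every adjacent pair is a step of (5). The number of states is at most $2M(12n+3)+1\le25MN$.

Finally, let $x$ lie over the leg $k\to l$. The segments of $\Gamma$ that share a hub with this leg are its own five, the segment from $p_{k1}$ to $p_{k2}$, and the segment from $p_{l3}$ to $p_{l4}$. These segments, and the valley states over them, do not depend on $\Gamma$. All other valley states lie outside $B_r(x)$, and $o$ is common to all routes. □

### 3.2 Errors That a Leg Cannot See

For $1\le i\le m$, define
$$w_i(v)=\min\{1,\max\{0,3-\sigma_i(v)/\alpha\}\},\qquad \chi_i(v)=\frac{w_i(v)}{\sum_{k=1}^mw_k(v)}.$$
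By Lemma 1(ii), at least half of the scores are at most $2\alpha$, so the denominator is at least $m/2$. We regard $\sigma_i$ and the probability vector $\chi$ as functions of a state through its position.

**Lemma 3** *The vector $\chi$ has the following properties.*

*(i) $\|\chi(z)-\chi(z')\|_1\le8/\alpha$ for adjacent states $z,z'$.*

*(ii) On every route, $\chi$ is within $\ell_1$ distance $4/m$ of the uniform vector.*

*(iii) $\chi_i=0$ on gate $i$.*

*(iv) If $x$ lies over the leg $i\to j$, where $i,j\ge1$, then $\chi_i(z)\chi_j(z')=0$ for all adjacent $z,z'\in B_r(x)$.*

**Proof:** A move changes each score by at most $2$. It therefore changes $w$ by at most $2m/\alpha$ in $\ell_1$, and $\chi$ by at most $2(2m/\alpha)/(m/2)$. This is (i).

A position on a route copies hubs from at most two groups. By Lemma 1(i), every other group $k$ has score at most $2\alpha$, and hence $\chi_k\ge1/m$. This gives (ii).

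A position on gate $i$ agrees with a hub of group $i$ on an interval of length at least $n/2\ge3\alpha$, which gives (iii).

If (iv) fails, then $\sigma_i(z)<3\alpha$ and $\sigma_j(z)<3\alpha+2$. The position of $x$ consists of two intervals copied from hubs of groups $i$ and $j$. Its inner product with the position of $z$ is therefore less than $6\alpha+4$. By (4), $\operatorname{dist}(x,z)>n/2-3\alpha-2>r$, a contradiction. □

Let $\Theta$ be the space of antisymmetric real $m\times m$ matrices. For a route $\Gamma$ and $\theta\in\Theta$, define the report
$$\omega_{\Gamma,\theta}(z,z')=F_\Gamma(z')-F_\Gamma(z)+\chi(z)^{\mathsf T}\theta\,\chi(z'). \tag{6}$$
The last term is a discrete version of the forms that Whitney [18] associates with a partition of unity. By Lemma 3(iv), applied to $(z,z')$ and to $(z',z)$, a rule at a state over the leg $i\to j$ cannot see the parameter $\theta_{ij}=-\theta_{ji}$.

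For $g\in\mathbb R^m$, let $(\nabla g)_{ij}=g_j-g_i$. Call a pair $(g,\zeta)\in\mathbb R^m\times\Theta$ *admissible* if all $|g_i|\le R$ and all $|\zeta_{ij}|\le s$.

**Lemma 4** *Let $(g,\zeta)$ be admissible. Put $\theta=\nabla g+\zeta$, $G(x)=\langle\chi(x),g\rangle$ and $E=F_\Gamma+G$.*

*(i) $\omega_{\Gamma,\theta}$ is an $\epsilon$-report for $E$.*

*(ii) The walls have Boltzmann probability at most $e^{-N^2/2}$, and each valley state has probability at least $1/(70MN)$.*

*(iii) $\max E-\min E\le2N^3$ and $t_{\rm rel}(E)=O(M^2N^3)$.*

**Proof:** We have $\chi(z)^{\mathsf T}(\nabla g)\chi(z')=G(z')-G(z)$. By antisymmetry, the remaining term in (6) is $\chi(z)^{\mathsf T}\zeta\,(\chi(z')-\chi(z))$. Its absolute value is at most $8s/\alpha=\epsilon$, which proves (i).

Since $|G|\le R\le N$, the range of $E$ is at most $N^3+2N$, and the walls have probability at most $2^Ne^{-N^2+2N}$. By Lemma 3(ii), $G$ varies along the valley by at most $8R/m=192D<1$. The valley has at most $25MN$ states and $25e<70$, so (ii) follows.

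To bound the relaxation time, form a spanning tree rooted at $o$. The parent $x^*$ of a valley state $x$ is its predecessor in the valley. The parent of a wall state is any neighbor closer to $o$. The depth is at most $26MN$. Let $T_x$ consist of $x$ and its descendants. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}_\pi f\le\sum_x\pi(x)(f(x)-f(o))^2\le26MN\sum_{x\ne o}\pi(T_x)(f(x)-f(x^*))^2 .$$
For a valley state, (ii) gives $\pi(T_x)\le1\le70MN\min(\pi(x),\pi(x^*))$. A wall state satisfies $\pi(x)\le\pi(x^*)/(2N)$, and its descendants are all wall states. Thus $\pi(T_x)\le2\pi(x)=2\min(\pi(x),\pi(x^*))$. The Metropolis weight of the edge $\{x,x^*\}$ in (1) is $\min(\pi(x),\pi(x^*))/(2N)$, and (iii) follows. □

### 3.3 A Guessing Game

Suppose that each pair $\{i,j\}$ has a player who sees all of $\theta$ except $\theta_{ij}$, and who announces a number $\Phi_{ij}$. The next lemma limits how well the players can estimate certain energy differences while remaining consistent around triangles. The proof integrates by parts against a smooth density, as in the van Trees inequality of statistics.

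**Lemma 5** *Let $\nu_1,\dots,\nu_m$ be probability vectors in $\mathbb R^m$ with $\nu_k(k)=0$. Let $\Phi:\Theta\to\Theta$ be a Borel map such that $\Phi_{ij}$ does not depend on the coordinate $\theta_{ij}=-\theta_{ji}$. Suppose that, for every admissible $(g,\zeta)$ and all $i,j,k$, its value at $\nabla g+\zeta$ satisfies*
$$|\Phi_{ij}+\Phi_{jk}+\Phi_{ki}|\le\mu,\qquad|\Phi_{ij}-\langle\nu_i-\nu_j,g\rangle|\le\eta. \tag{7}$$
*Then $m^2\mu/s+2m\eta/R\ge1$.*

**Proof:** Let the variables $g_k/R$ and $\zeta_{ij}/s$, $i<j$, be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Extended by zero, this density is continuously differentiable, and its derivative has $L^1$ norm $2$. Write $f_1$ and $f_2$ for the densities of $g$ and $\zeta$. In the coordinates $(\theta_{ij})_{i<j}$, the density of $\theta=\nabla g+\zeta$ is
$$f(\theta)=\int f_1(g)f_2(\theta-\nabla g)\,dg .$$
It is continuously differentiable, and $\int|\partial_{ij}f|\le2/s$. Its support is compact, and $\Phi$ is bounded there by (7).

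Integrating first in $\theta_{ij}$ gives $\int\Phi_{ij}\,\partial_{ij}f=0$. Put $h_k=\Phi_{1k}$. By (7), $\Phi_{ij}$ is within $\mu$ of $h_j-h_i$ on the support of $f$. Hence
$$J=\sum_{i<j}\int(h_j-h_i)\,\partial_{ij}f\qquad\text{satisfies}\qquad|J|\le m^2\mu/s .$$

We now evaluate $J$ in a second way. Collecting terms gives $J=\sum_k\int h_k\,\mathcal D_kf$, where $\mathcal D_k=\sum_{i<k}\partial_{ik}-\sum_{j>k}\partial_{kj}$. The derivative of $f_2(\theta-\nabla g)$ with respect to $g_k$ is $-(\mathcal D_kf_2)(\theta-\nabla g)$. Integration by parts in $g_k$ therefore yields
$$\int h_k\,\mathcal D_kf=\iint h_k(\nabla g+\zeta)\,\partial_kf_1(g)\,f_2(\zeta)\,dg\,d\zeta .$$
Replacing $h_k$ by $\langle\nu_1-\nu_k,g\rangle$ changes the right side by at most $2\eta/R$. After the replacement it equals $-\nu_1(k)+\nu_k(k)=-\nu_1(k)$. Summing over $k$ gives $|J+1|\le2m\eta/R$. The two estimates of $J$ prove the lemma. □

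### 3.4 A Lower Bound on the Distortion

**Theorem 1** *There is an absolute constant $C$ such that the following holds for all sufficiently large $N$ and all $r,K,\epsilon$ satisfying (3). For every rule of radius $r$ there are an energy $E$ with*
$$\max E-\min E\le2N^3,\qquad t_{\rm rel}(E)\le C\,(N/a)^{10}NK^2,$$
*and an $\epsilon$-report $\omega$ for $E$, for which at least one of the following occurs:*

*(a) $P_\omega$ does not mix in $2^N$ steps;*

*(b) some ratio $\pi'(x)/\pi(x)$ lies outside $[2^{-N},2^N]$;*

*(c) the mean distortion exceeds $K\epsilon$.*

*In particular, if $P_\omega$ mixes in $2^N$ steps, its distortion exceeds $K\epsilon$.*

**Proof:** By (4), the instances of Lemma 4 have the stated range and relaxation time. Suppose that none of (a), (b), (c) occurs on any of them. We construct a map $\Phi$ that contradicts Lemma 5.

The *first step* shows that the chain nearly satisfies detailed balance along the valley. Fix an instance, write $P=P_\omega$, and let the valley be $x_0,\dots,x_L$. For $l<L$, put $A=\{x_0,\dots,x_l\}$. The stationary flows from $A$ to $A^c$ and from $A^c$ to $A$ have a common value $Q$.

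One of these two sets has $\pi'$-measure at most $1/2$. It contains a valley state, so its measure is at least $2^{-N}/(70MN)$. A chain started in this set is outside it after $2^N$ steps with probability at least $1/4$. A union bound over the steps of the stationary chain gives
$$2^NQ\ge\frac14\cdot\frac{2^{-N}}{70MN},$$
so $Q\ge2^{-O(N)}$.

The flow into the walls and the flow out of them are each at most $\pi'(\text{walls})\le2^Ne^{-N^2/2}$. Since the valley is induced, the only other edge between $A$ and $A^c$ joins $x_l$ to $x_{l+1}$. The flows across this edge in both directions thus lie in $[Q-2^Ne^{-N^2/2},Q]$. They are positive, and
$$\left|\ln\frac{\pi'(x_l)P(x_l,x_{l+1})}{\pi'(x_{l+1})P(x_{l+1},x_l)}\right|\le2^{O(N)}e^{-N^2/2}\le D/L,$$
because $D\ge2^{-N}$ and $L\le2^N$.

Define the *drift* of a stretch of the valley to be the sum of $\ln\big(P(z,z')/P(z',z)\big)$ over its forward edges $(z,z')$. A term is taken to be zero if either probability vanishes, so that the drift is defined for every report (6). On the instances of Lemma 4, the last display shows that a stretch from $x$ to $y$ satisfies
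$$\big|\text{drift}-(G(x)-G(y))\big|\le D+|\lambda(x)|+|\lambda(y)|. \tag{8}$$

The *second step* assigns a number to each leg. Choose $U$ uniformly from $\{1,\dots,M\}$ and, independently, a uniform position $q_k$ on each gate $k$. In the valley of $\Gamma_{ij}$, consider the stretch from $(q_0,3U)$ to $(q_0,3U+3M)$. Cut it wherever its position is $q_0$, $q_i$ or $q_j$. This produces $M$ pieces over each of the three legs. For any $\theta\in\Theta$, let $\phi_{kl}(\theta)$ be the expected average drift of the $M$ pieces over the leg $k\to l$, under the report $\omega_{\Gamma_{ij},\theta}$.

This number is determined by the rows of the transition matrix at states over the leg. By (5) and Lemma 2, neither the pieces nor these rows depend on which route containing the leg is used. So $\phi_{kl}$ is well defined. By Lemma 3(iv), for $i,j\ge1$, neither $\phi_{ij}$ nor $\phi_{ji}$ depends on $\theta_{ij}$.

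The *third step* estimates these numbers at $\theta=\nabla g+\zeta$, with $(g,\zeta)$ admissible. Each endpoint of each piece has the form $(q_k,3(U+t))$ for a fixed $t$. It is uniformly distributed on at least $0.35MN$ valley states. By Lemma 4(ii), it equals any given state $x$ with probability at most $200\pi(x)$. Since (c) fails, the expectation of $|\lambda|$ at this endpoint is at most $200K\epsilon=D$.

For $i\ge1$, let $\nu_i=\mathbb E\,\chi(q_i)$. Lemma 3(iii) gives $\nu_i(i)=0$. Applying (8) to the pieces over $i\to j$, we obtain
$$|\phi_{ij}-\langle\nu_i-\nu_j,g\rangle|\le3D. \tag{9}$$
The two ends of the whole stretch have the same position, and hence the same value of $G$. Applying (8) once to the whole stretch, we obtain
$$M\,|\phi_{0i}+\phi_{ij}+\phi_{j0}|\le3D. \tag{10}$$

Now set $\Phi_{ij}=(\phi_{ij}-\phi_{ji})/2$ and $\Phi_{ii}=0$. By (9), the second inequality of (7) holds with $\eta=3D$. Put $b_i=(\phi_{0i}-\phi_{i0})/2$. Combining (10) for $\Gamma_{ij}$ and $\Gamma_{ji}$ gives $|\Phi_{ij}+b_i-b_j|\le3D/M$. Hence the first inequality of (7) holds with $\mu=9D/M$. By the choice of $M$ and $R$,
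$$m^2\mu/s+2m\eta/R\le\tfrac12+\tfrac14<1,$$
which contradicts Lemma 5. □

Some condition on speed is necessary in this theorem. A rule of radius one can restrict the Metropolis algorithm to a fixed breadth-first spanning tree, using one reported value and its negative for the two directions of each edge. It is then reversible and has distortion at most $2N\epsilon$, but it may have to climb walls that the original algorithm would walk around.

### 3.5 Attaining the Diameter Bound

We now give a rule that looks farther. Its analysis also covers *noisy* reports, in which each evaluation returns an independent random value within $\epsilon$ of the truth, with a distribution depending only on the pair evaluated.

We always evaluate an edge in the direction that changes $-1$ to $1$, and negate the answer when the opposite direction is wanted. Let $\bar\omega(x,y)$ be the mean of the result, and set $\bar\omega(x,x)=0$. Then $\bar\omega$ is an antisymmetric $\epsilon$-report.

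Given a reference state $z$, write $x^j=(x_1,\dots,x_j,z_{j+1},\dots,z_N)$, so that $x^0=z$ and $x^N=x$. Let $\Lambda=(4N+2)\epsilon$. The *square rule* proposes a move from $x$ to $y$ as the Metropolis algorithm does, and evaluates it to obtain $W$. It then runs a Poisson number of independent tests, with mean $\Lambda$. Each test proceeds as follows.

1. Choose $z\in S$ and $j\in\{1,\dots,N\}$ uniformly.
2. Let $\kappa$ be the sum of evaluations around the closed walk $x^{j-1},y^{j-1},y^j,x^j,x^{j-1}$. A step that does not change the state contributes zero.
3. Evaluate the move from $x$ to $y$ again to obtain $W'$, and put $Y=N\kappa+W'-W$.
4. Veto the move with probability $(\Lambda+Y)/(2\Lambda)$, clipped to $[0,1]$.

If no test vetoes it, the move is accepted with probability $\min(1,e^{-W})$. The *truncated square rule* of radius $r$ is the same, except that it sets $\kappa=0$ without evaluation when $\operatorname{dist}(z,x)\ge r$. It reads only pairs in $B_r(x)$.

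The ingredients are familiar. Recovering an energy by changing coordinates in order from a reference state appears in Besag [3]. The reduction of consistency to four-cycles appears in Monderer and Shapley [15]. Poisson sampling of terms in an acceptance test is used in [6, 19].

**Theorem 2** *Let $\epsilon>0$. On any $\epsilon$-report for any energy $E$, noisy or not, both square rules use at most $1+30N\epsilon$ evaluations per step on average, and (i) and (ii) hold.*

*(i) The square rule is reversible. Its distortion is at most $N\epsilon$ and its relaxation time is at most $e^{9N\epsilon}t_{\rm rel}(E)$.*

*(ii) Let $\epsilon\le1/N$, let $r>N/2$ be an integer, and put $\beta=e^{-2(r-N/2)^2/N}$. There is an absolute constant $C$ such that, if $C\beta\tau(E)\le1$, the truncated rule mixes in $O(\tau(E))$ steps and has distortion at most $(1+C\beta\tau(E))N\epsilon$.*

*Moreover, no rule of any radius guarantees a bound on the distortion smaller than $N\epsilon$ for all energies and all $\epsilon$-reports.*

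**Proof:** Each test uses at most five evaluations and $\Lambda\le6N\epsilon$, which gives the cost. True energy changes cancel around a closed walk, so $|\kappa|\le4\epsilon$. Hence $|Y|\le\Lambda$ and no clipping occurs.

For (i), define
$$\tilde E(x)=\mathbb E_z\sum_{j=1}^N\bar\omega(x^{j-1},x^j).$$
The sum is within $\epsilon\operatorname{dist}(z,x)$ of $E(x)-E(z)$. Thus $\tilde E-E$ is within $N\epsilon/2$ of a constant, and $\tilde\pi\propto e^{-\tilde E}$ satisfies $|\ln(\tilde\pi/\pi)|\le N\epsilon$.

Given $z$ and $j$, the mean of $\kappa$ is
$$\bar\omega(y^{j-1},y^j)-\bar\omega(x^{j-1},x^j)+\bar\omega(x^{j-1},y^{j-1})-\bar\omega(x^j,y^j).$$
When we sum over $j$, the last two terms telescope to $-\bar\omega(x,y)$. Writing $\tilde\Delta=\tilde E(y)-\tilde E(x)$, we obtain $\mathbb E[Y\mid W]=\tilde\Delta-W$. Given $W$, the number of vetoes is therefore Poisson with mean $(\Lambda+\tilde\Delta-W)/2$. The acceptance probability is
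$$\mathbb E\Big[\min(1,e^{-W})\,e^{-(\Lambda+\tilde\Delta-W)/2}\Big]=e^{-\Lambda/2}\;\mathbb E\big[e^{-|W|/2}\big]\;e^{-\tilde\Delta/2}.$$
The first two factors on the right are symmetric in $x$ and $y$. So the chain, which we call $\tilde P$, is reversible with respect to $\tilde\pi$.

Its acceptance probabilities are at least $e^{-\epsilon-\Lambda}\ge e^{-7N\epsilon}$ times those of the exact Metropolis chain. Its edge weights in (1) are thus at least $e^{-8N\epsilon}$ times the Metropolis weights, while $\operatorname{Var}_{\tilde\pi}f\le e^{N\epsilon}\operatorname{Var}_\pi f$. This proves (i).

For (ii), let $P'$ be the truncated chain. By Hoeffding's inequality, $\operatorname{dist}(z,x)\ge r$ has probability at most $\beta$. Truncation therefore changes $\mathbb E[Y\mid W]$ by at most $4N\epsilon\beta$. Each off-diagonal entry of $P'$ is then within a factor $e^{2N\epsilon\beta}$ of the corresponding entry of $\tilde P$. The same holds on the diagonal, because both chains idle with probability at least $1/2$.

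By (i) and (2), there is an integer $t=O(\tau(E))$ such that $\tilde P^t(x,y)\ge\tilde\pi(y)/2$ for all $x,y$. Put $b=2N\epsilon\beta t$. If $C$ is large enough, then $b\le1/4$. The entries of $P'^{\,t}$ are within a factor $e^b$ of those of $\tilde P^t$. In particular $P'^{\,t}(x,y)\ge\tilde\pi(y)/3$, so $P'^{\,t}$ contracts total variation distance by a factor $2/3$, and $P'$ mixes in $4t$ steps.

Let $h=\pi'/\tilde\pi$, with maximum $h_+$ and minimum $h_-$. By stationarity of $\pi'$ and reversibility of $\tilde P$, the value $h(y)$ is within a factor $e^b$ of $\sum_x\tilde P^t(y,x)h(x)$. Since $h$ has mean one under $\tilde\pi$, it follows that
$$h_+\le e^b(1+h_+)/2,\qquad h_-\ge e^{-b}(1+h_-)/2 .$$
Thus $h_+\le1/(1-2b)\le e^{3b}$ and $h_-\ge1/(2e^b-1)\ge e^{-2b}$. The distortion is at most $N\epsilon+3b=(1+6\beta t)N\epsilon$, which proves (ii).

For the last assertion, fix a state $o$ and let $E_\pm(x)=(H\pm\epsilon)\operatorname{dist}(x,o)$. The exact changes in $H\operatorname{dist}(x,o)$ form an $\epsilon$-report for both energies. The Boltzmann probabilities of the antipode of $o$ are $(1+e^{H\pm\epsilon})^{-N}$, and the ratio of the larger to the smaller tends to $e^{2N\epsilon}$ as $H\to\infty$. Any one distribution therefore has distortion at least $N\epsilon-o(1)$ for one of the two energies. □

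Together, the two theorems locate the threshold.

**Corollary 1** *Fix $k\ge1$ and let $N$ be sufficiently large.*

*(i) Let $r\le N/2-18\sqrt{N\ln N}$ and $2^{-N}\le\epsilon\le10^{-5}N^{-k}$. Every rule of radius $r$ has an instance with $\tau(E)\le N^{2k+9}$ on which it fails to mix in $2^N$ steps or has distortion greater than $N^k\epsilon$.*

*(ii) Let $r\ge N/2+\sqrt{kN\ln N}$ and $\epsilon\le1/N$. On every instance with $\tau(E)\le N^k$, the truncated square rule mixes in $O(N^k)$ steps and has distortion at most $(1+o(1))N\epsilon$.*

**Proof:** For (i), take $K=N^k$ in Theorem 1 and note that $(N/a)^{10}=o(N^5)$. For (ii), apply Theorem 2 with $\beta\le N^{-2k}$. □

### 3.6 Discussion

When $r\le\rho N$ for a fixed $\rho<1/2$, the valleys in Theorem 1 have length $L=O(K)$. A rule that mixes in $2^N$ steps then has distortion $\Omega(L\epsilon)$ on one of them. Although it may read exponentially many values per step, it gains at most a constant factor over letting an error of $\epsilon$ accumulate on every edge of the valley. Nor is the failure confined to rare states. Unless some probability is wrong by a factor of $2^N$, it appears in the Boltzmann average of $|\lambda|$.

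The results have several limitations. They concern fixed temperature, single flips and rules without memory. The energies and errors in Theorem 1 are constructed for the purpose, and we do not show that they arise from a cut function or from out-of-date reads. The theorem therefore limits guarantees that, like the bound in [9], cover every energy and every source of bounded error. The square rule must be able to evaluate moves at remote states, and such an evaluation may cost more than one at the current state. Its analysis does not cover errors that depend on the history of the run.

Two ranges of the radius remain open. One is the window of width $O(\sqrt{N\ln N})$ about $N/2$. The other is $N/2<r<N$ for energies whose $\tau(E)$ is too large for Theorem 2(ii).

## 4 Conclusion

On the hypercube, the diameter measures exactly how accurately equilibrium can be reproduced from erroneous energy changes: the optimal worst-case distortion is $N\epsilon$. For $\epsilon\le1/N$ it can be attained with constant expected overhead in evaluations. For memoryless single-flip rules, what matters is where those evaluations are made. A radius slightly above $N/2$ suffices, up to a factor $1+o(1)$, on energies of polynomial range and relaxation time. Any such rule confined to a fixed fraction of the diameter below one half is, on some instance, exponentially slow or exponentially sensitive to error.
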